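# Tempered Centroid Iteration for Monotone Variational Inequalities with Decaying Jacobian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The extragradient method is the basic algorithm for monotone variational inequalities (VIs), which model min-max optimization and equilibrium computation in games. It reaches gap $\epsilon$ on a domain of diameter $R$ with $O(L_1R^2/\epsilon)$ operator queries, where $L_1$ bounds the largest singular value of the Jacobian. A single large singular value therefore makes it slow. We determine the complexity of monotone VIs when the $j$-th singular value is at most $L_j$ at every point, with no assumption on how the singular vectors vary. We propose Tempered Centroid Iteration (TCI) and prove that it needs $\tilde O(\min_j j\max\{1,L_jR^2/\epsilon\})$ queries in every dimension. We extend TCI to the residual criterion. We then prove that both guarantees are optimal up to logarithmic factors for every sequence $(L_j)$, even among randomized algorithms.

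## 1 Introduction

Solving a VI with a monotone operator $F$ is a common step in min-max learning, multi-agent learning and fixed-point computation. The extragradient method (Korpelevich, 1976) and its variants are the standard tools. They need $O(L_1R^2/\epsilon)$ queries to reach gap $\epsilon$ (Nemirovski, 2004) and $O(L_1R/\epsilon)$ queries to reach residual $\epsilon$ (Yoon & Ryu, 2021). Neither bound can be improved if only the Lipschitz constant $L_1$ is known (Ouyang & Xu, 2021; Yoon & Ryu, 2021).

The Lipschitz constant, however, can be a poor summary of a learning problem. Suppose that one player minimizes a soft maximum of $k$ smooth Lipschitz losses. The soft maximum adds fewer than $k$ very large singular values to the Jacobian, in directions that change from point to point.

For linear problems, such outliers are cheap. Conjugate gradient on the normal equations removes $k$ of them at an *additive* cost of $O(k)$ matrix-vector products (Axelsson & Lindskog, 1986; Dereziński et al., 2026). For minimization, Liu et al. (2023) and Doikov et al. (2024) exploit spectral decay when the Hessian varies smoothly. For nonlinear monotone operators, to our knowledge, it was not known whether spectral decay permits any dimension-free improvement over extragradient.

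The difficulty is that the Jacobian of a Lipschitz map can change abruptly, so singular vectors learned at one point may be useless at the next. Determinants do not have this problem. Suppose that $\sigma_j(DF(x))\le L_j$ for all $j$ and $x$, and let $F_V$ be the compression of $F$ to an $n$-dimensional subspace $V$. For any $\beta,\lambda>0$,

$$
\log\left|\det\left(\mathrm{Id}+\frac{DF_V(x)}{\beta}\right)\right|\le\sum_{j\le n}\log\left(1+\frac{L_j}{\beta}\right)\le\sum_j\log_+\frac{L_j}{\lambda}+\frac{n\lambda}{\beta}.\tag{1}
$$

Each singular value above the threshold $\lambda$ contributes only its logarithm, whatever its direction.

*Tempered Centroid Iteration* (TCI) turns (1) into an algorithm through two ideas. The first is that the resolvent of $F$ maps a Gaussian to a distribution of approximate solutions, and (1) bounds the entropy lost in doing so. The second is to query the centroid of a Gaussian reweighted by the answers seen so far. Each query then gains a constant amount of information, regardless of the dimension.

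Together with a new lower bound, this shows that the complexity of the problem is, up to logarithmic factors,

$$
Q(\kappa)=\min_{j\ge1}\ j\max\{1,\kappa L_j\},\tag{2}
$$

where $\kappa=R^2/\epsilon$ for the gap and $\kappa=R/\epsilon$ for the residual. The table gives three examples with $L\kappa\ge1$.

| Singular values | Classical bound | $Q(\kappa)$ |
|---|---|---|
| $k$ outliers of size $L_1$, the rest at most $L$ | $L_1\kappa$ | $\min\{L_1,(k+1)L\}\,\kappa$ |
| $L_j=Lj^{-\alpha}$ with $0\le\alpha\le1$ | $L\kappa$ | $L\kappa$ |
| $L_j=Lj^{-\alpha}$ with $\alpha>1$ | $L\kappa$ | $\Theta((L\kappa)^{1/\alpha})$ |

Outliers can thus be removed from nonlinear problems too, but their cost is *multiplicative*.

Section 2 gives the background. Section 3 presents TCI and its guarantee for the gap, and Section 4 treats the residual. Section 5 gives the lower bound. Prior work is discussed in Appendix A, and the proofs are in Appendix B.

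## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(y,r)$ for a closed ball, and $\log_+t=\max\{0,\log t\}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Variational inequalities.** An operator $F:\mathbb R^d\to\mathbb R^d$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is monotone if this holds with $\mu=0$. A point $x^\star$ of a closed convex set $X$ solves the VI if $\langle F(x^\star),u-x^\star\rangle\ge0$ for all $u\in X$. For $x\in X$, define

$$
\mathrm{Gap}(x)=\sup_{u\in X}\langle F(u),x-u\rangle,\qquad \mathrm{Res}(x)=\min_{v}\|F(x)+v\|,
$$

where $v$ ranges over the normal cone of $X$ at $x$. Unless stated otherwise, $X$ is compact with diameter at most $R$. Monotonicity then gives $\mathrm{Gap}(x)\le R\,\mathrm{Res}(x)$.

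**Spectral profiles.** A profile is a sequence $\mathbf L=(L_1\ge L_2\ge\cdots\ge0)$ with $L_1>0$. The class $\mathcal M(\mathbf L)$ consists of the monotone Lipschitz operators $F:\mathbb R^d\to\mathbb R^d$, in any dimension $d$, such that

$$
\sigma_j(DF(x))\le L_j\quad\text{for all }j\le d\text{ and almost every }x\in\mathbb R^d.
$$

Such operators are $L_1$-Lipschitz. We measure the part of the profile above a threshold $\lambda>0$ by

$$
I(\lambda)=\sum_j\log_+\frac{L_j}{\lambda},\qquad \Delta(\lambda)=1+\sum_j\log_+^2\frac{L_j}{\lambda}.
$$

**Oracle model.** An algorithm knows $X$ and $\mathbf L$. It queries $F$ at adaptively chosen points of $X$ and outputs a point of $X$. We count only queries.

We use three standard facts.

**Fact 1** (Facchinei & Pang, 2003, Chapter 2). The VI of a continuous operator on a nonempty compact convex set has a solution. The VI of a Lipschitz, strongly monotone operator on a nonempty closed convex set has a unique solution. In particular, a Lipschitz, strongly monotone map of a Euclidean space to itself is a bi-Lipschitz bijection.

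**Fact 2** (Grünbaum, 1960; Lovász & Vempala, 2007). Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.

**Fact 3** (Gibbs variational principle). Let $\gamma$ be Gaussian, $\psi$ Lipschitz and $\tau>0$. Then

$$
-\tau\log\int e^{-\psi/\tau}d\gamma=\min_\nu\big\{\mathbf E_\nu\psi+\tau\,\mathrm{KL}(\nu\|\gamma)\big\},
$$

and the minimum is attained by $d\nu\propto e^{-\psi/\tau}d\gamma$.

## 3 Tempered Centroid Iteration

We describe the two ingredients and then combine them. Throughout this section, $F\in\mathcal M(\mathbf L)$.

### 3.1 Cuts and Randomized Solutions

Let $C$ be compact and convex. Given queried points $x_i\in C$ and convex weights $\theta_i$, we call

$$
\ell(z)=\sum_i\theta_i\langle F(x_i),z-x_i\rangle
$$

a *cut on $C$*. Its *anchor* is $a=\sum_i\theta_ix_i$, and its *error* is $\mathrm{err}_C(\ell)=-\min_C\ell$. These are the accuracy certificates of Nemirovski et al. (2010). By monotonicity,

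$$
\ell(z)\le\langle F(z),z-a\rangle\quad\text{for all }z\in\mathbb R^d.\tag{3}
$$

Hence $\mathrm{Gap}(a)\le\mathrm{err}_X(\ell)$ for every cut on $X$.

If $\varphi$ is the maximum of finitely many cuts on $C$, the minimax theorem gives a convex combination $\ell$ of them with $\min_C\ell=\min_C\varphi$. We call this cut their *aggregate*.

Every cut on $C$ is nonpositive at a solution of the VI on $C$. The next lemma replaces that single point by a nearly Gaussian distribution.

**Lemma 3.1.** *Let $C$ have diameter at most $r$, let $\varphi$ be the maximum of $m+1$ cuts on $C$, and put $n=2(m+1)$. For all $s,\beta,\lambda>0$ with $I(\lambda)<\infty$, there is a random vector $Z\in\mathbb R^d$ with mean $p\in C$ such that*

$$
\mathbf E\varphi(Z)\le\beta s\sqrt n\,(s\sqrt n+r),\qquad \mathrm{KL}\big(Z\,\|\,\mathcal N(p,s^2\mathrm{Id})\big)\le I(\lambda)+\frac{n\lambda}{\beta}.
$$

### 3.2 Tempered Centroids

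The second ingredient halves the error of a cut. Write $h_C(\xi)=\max_{u\in C}\langle\xi,u\rangle$.

> **Algorithm 1: Halve$(C,r,\ell_0,E,m)$**
>
> 1. Fix $y_0\in C$. Set $\tau=5E/(2m)$, $\eta=5r/\sqrt m$ and $\gamma=\mathcal N(y_0,\eta^2\mathrm{Id})$.
> 2. For $t=0,\dots,m-1$:
>    - Set $\varphi_t=\max_{i\le t}\ell_i$, and let $\xi_t$ maximize
>    $$P_t(\xi)=-\tau\log\int e^{-(\varphi_t(z)+\langle\xi,z\rangle)/\tau}d\gamma(z)-h_C(\xi).$$
>    - Let $x_{t+1}$ be the mean of $d\nu_t\propto e^{-(\varphi_t(z)+\langle\xi_t,z\rangle)/\tau}d\gamma(z)$.
>    - Query $x_{t+1}$ and set $\ell_{t+1}(z)=\langle F(x_{t+1}),z-x_{t+1}\rangle$.
> 3. Return the aggregate of $\ell_0,\dots,\ell_m$ on $C$.

The tilt $\xi_t$ keeps the centroid in $C$. From now on, $K=10^6$.

**Lemma 3.2.** *Let $C$ have diameter at most $r$, and let $\ell_0$ be a cut on $C$ with error at most $E$. Suppose that $E\ge K\lambda r^2$ and $m\ge40(1+I(\lambda))$. Then Algorithm 1 is well defined, queries only points of $C$, and returns a cut with error at most $E/2$.*

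### 3.3 Tempered Centroid Iteration

Halving reaches error $K\lambda r^2$, which is small when $r$ is small. TCI therefore solves the problem on small balls and moves the ball by projection, as in level methods (Lemaréchal et al., 1995).

> **Algorithm 2: TCI$(X,\lambda,\epsilon)$**
>
> 1. Fix $y_0\in X$. Set $X_0=X$ and $r^2=\epsilon/(2K\lambda)$. Let $i_0\ge0$ be the least integer with $2^{i_0}\lambda\ge L_1$.
> 2. For $t=0,1,\dots$:
>    - Set $C=X\cap\mathbb B(y_t,r/2)$. Query $y_t$, and then query a minimizer $x$ of $\langle F(y_t),\cdot\rangle$ over $C$. Set $\ell(z)=\langle F(x),z-x\rangle$.
>    - For $i=i_0,\dots,1$, set $\ell\leftarrow\mathrm{Halve}\big(C,r,\ell,\,2^iK\lambda r^2,\,\lceil40(1+I(2^i\lambda))\rceil\big)$.
>    - Set $\ell^{(t)}=\ell$ and $X_{t+1}=\{u\in X_t:\ell^{(t)}(u)\le-\epsilon\}$.
>    - If $X_{t+1}$ is empty, return the aggregate of $\ell^{(0)},\dots,\ell^{(t)}$ on $X$ and its anchor.
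>    - Otherwise, let $y_{t+1}$ be the projection of $y_0$ onto $X_{t+1}$.

**Theorem 3.3.** *For every $\lambda>0$ with $\Delta(\lambda)<\infty$, TCI stops after*

$$
O\left(\Delta(\lambda)\left(1+\frac{\lambda R^2}{\epsilon}\right)\right)
$$

*queries. It returns a cut on $X$ with error at most $\epsilon$, whose anchor therefore has gap at most $\epsilon$.*

**Discussion.** The choice $\lambda=L_1$ recovers the extragradient rate. The choice $\lambda=L_{k+1}$ replaces $L_1$ by $L_{k+1}$ at the price of a factor $1+k\log^2(L_1/L_{k+1})$. For $L_j=Lj^{-\alpha}$ with $\alpha>1$, the choice $\lambda=\epsilon/R^2$ gives $O(1+\alpha^2(LR^2/\epsilon)^{1/\alpha})$ queries, because $\sum_j\log_+^2(J/j)\le2J$ for every $J>0$. TCI is deterministic, and it never estimates a Jacobian or a singular vector.

## 4 TCI for Small Residuals

A small gap does not by itself give the optimal residual. We combine TCI with recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024).

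In this section $X$ may be unbounded. We assume that a solution lies within distance $R$ of a given $x_0\in X$. Put

$$
\mu_s=\frac{2^s\epsilon}{21R},\qquad r_s=4^{-s}R,\qquad F_0=F,
$$

and let $S\ge1$ be the least integer with $\mu_S\ge L_1$. For $s=1,\dots,S$, define

$$
F_s(x)=F_{s-1}(x)+\mu_s(x-x_{s-1}),\qquad \bar\mu_s=\mu_1+\dots+\mu_s.
$$

The operator $F_s$ has profile $(L_j+\bar\mu_s)_j$. Let $x_s$ be the anchor returned by TCI for $F_s$ on $X\cap\mathbb B(x_{s-1},r_{s-1})$, with threshold $\lambda+\bar\mu_s$ and accuracy $\bar\mu_sr_s^2$. The output $\hat x$ is the projection of $x_S-F_S(x_S)/(3\mu_S)$ onto $X$.

**Theorem 4.1.** *Let $F\in\mathcal M(\mathbf L)$ and $\Delta(\lambda)<\infty$. Then $\mathrm{Res}(\hat x)\le\epsilon$, and the number of queries is*

$$
O\left(\Delta(\lambda)\left(\frac{\lambda R}{\epsilon}+\log\Big(2+\frac{L_1R}{\epsilon}\Big)\right)\right).
$$

## 5 Complexity Lower Bound

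We now construct an operator that is as hard as a worst-case Lipschitz operator, although its singular values decay like $1/j$ up to logarithms.

Fix $M\ge2$. Put $\delta=1/M$, $q=\lceil\log_2(M+1)\rceil$ and $\mathcal S=\{g\in\mathbb R_+^M:\sum_ig_i\le1\}$. For each scale $k\in\{1,2,4,\dots,2^{q-1}\}$ and each $g\in\mathcal S$, define

$$
T_i=\delta+\sum_{l>i}g_l,\qquad w_i^k=\min\{kg_i,T_i\},\qquad v_i^k=g_i-\frac{w_i^k}{k},
$$

$$
B_i^k(g)=w_i^k-\sum_{l<i}v_l^k+2g_i+3\sum_{l<i}g_l+3i\delta-7.
$$

Let $B=\frac1q\sum_kB^k$. For $x\in\mathbb R^M$, let $H(x)$ be the solution of the VI on $\mathcal S$ with operator $g\mapsto B(g)-x$.

Coordinate $i$ can contribute a large singular value at scale $k$ only when $g_i\ge T_i/k$. Few coordinates can meet this condition at once. The last nonzero coordinate meets it unless it is negligible, and that is where an algorithm has to make progress.

**Lemma 5.1.** *The operator $H$ is well defined, monotone and $2$-Lipschitz. Moreover:*

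1. *Wherever $H$ is differentiable, $\sigma_j(DH(x))\le2q^2/j$ for all $j\le M$.*
2. *For each $t\le M$ there is a map $H^{(t)}$, with values supported on the first $t$ coordinates, such that $H(x)=H^{(t)}(x_1,\dots,x_t)$ whenever $|x_i|\le\delta$ for all $i\ge t$.*

**Theorem 5.2.** *Let $N\ge1$, $M=N+1$, $q=\lceil\log_2(M+1)\rceil$ and $\Lambda=\min_{j\le M}jL_j$.*

*(a) For every randomized algorithm making $N$ queries, there are $F\in\mathcal M(\mathbf L)$ and a ball $X$ of diameter $R$ such that, with probability at least $9/10$, the output $\hat x$ satisfies*

$$
R\,\mathrm{Res}(\hat x)\ge\mathrm{Gap}(\hat x)\ge\frac{\Lambda R^2}{392\,q^2M}.
$$

*(b) For every deterministic algorithm making $N$ queries with $X=\mathbb R^{2M}$, there is $F\in\mathcal M(\mathbf L)$ with a zero in $\mathbb B(0,R)$ such that $\|F(\hat x)\|\ge\Lambda R/(28q^2M)$.*

*Both parts hold even if each query also returns the Jacobian, where it exists.*

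Let $N_{\rm gap}$ be the least $N\ge1$ for which some randomized $N$-query algorithm reaches gap $\epsilon$ with probability at least $1/2$, for all $F\in\mathcal M(\mathbf L)$ and all $X$ of diameter at most $R$. Define $N_{\rm res}$ in the same way for the residual.

**Corollary 5.3.** *Let $\omega=\log(e+\kappa L_1)$, and let $Q$ be as in (2). For every profile,*

$$
\Omega\big(Q(\kappa)/\omega^2\big)\le N_{\rm gap}\le O\big(Q(\kappa)\,\omega^2\big)\quad\text{with }\kappa=R^2/\epsilon,
$$

$$
\Omega\big(Q(\kappa)/\omega^2\big)\le N_{\rm res}\le O\big(Q(\kappa)\,\omega^3\big)\quad\text{with }\kappa=R/\epsilon.
$$

## 6 Conclusion

We determined the query complexity of monotone VIs under every pointwise bound on the singular values of the Jacobian, up to logarithmic factors. Outliers cost a factor equal to their number. Power-law decay gives a polynomial speedup exactly when it is faster than $1/j$.

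Several questions remain. TCI uses exact centroids and large constants, and we have not studied its arithmetic cost. Our analysis needs monotonicity and the spectral bound on all of $\mathbb R^d$, rather than only on $X$. Finally, our upper bounds cover convex-concave saddle problems, but the hard operator is not constructed from a saddle function, so that subclass may be easier.

## Appendix A: Prior Works

**Complexity of monotone VIs.** Nemirovski (2004) and Ouyang & Xu (2021) give matching bounds for the gap. Diakonikolas (2020), Yoon & Ryu (2021) and Park & Ryu (2022) treat the residual. Recent work studies higher-order smoothness (Zhang et al., 2026) and generalized Lipschitz conditions (Rudomanov et al., 2026). The quasi-Newton method of Jiang & Mokhtari (2024) improves on extragradient for Lipschitz Jacobians, with a rate that depends on the dimension.

**Spectral structure.** Krylov methods benefit from outliers (Axelsson & Lindskog, 1986), and products of singular values govern the superlinear convergence of GMRES (Moret, 1997). Azizian et al. (2020) use the shape of the spectrum to accelerate games in the linear or local regime. The closest work in its assumptions is on minimization. Liu et al. (2023) obtain optimal rates for quadratics under Hessian decay. They and Doikov et al. (2024) treat nonquadratic objectives by estimating top eigenvectors, which requires control of how the Hessian varies. Kelner et al. (2022) allow several scales on fixed orthogonal subspaces.

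**Centroids and certificates.** Algorithm 1 builds on the center-of-gravity method (Levin, 1965; Newman, 1965), on the use of Gibbs measures in convex optimization (Kalai & Vempala, 2006), and on accuracy certificates (Nemirovski et al., 2010). The classical analyses pay for the ambient dimension. Lemma 3.1 replaces it by $I(\lambda)$.

**Lower bounds.** Chains that reveal one coordinate per query, and their random rotation, are standard (Woodworth & Srebro, 2016; Carmon et al., 2020). The linear part of $B$ is a cumulative sum, essentially the inverse of the shift-based instance of Park & Ryu (2022). The nonlinear terms, which force spectral decay while preserving the chain, are new to our knowledge.

## Appendix B: Proofs of Theoretical Results

### B.1 Proof of Lemma 3.1

Let the cuts be $\ell_0,\dots,\ell_m$, with anchors $a_0,\dots,a_m$. Let $V$ be the span of their gradients and anchors, so that $\dim V\le n$. Let $\Pi$ be the orthogonal projection onto $V$. On $V$, define

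$$
F_V=\Pi F|_V,\qquad G=\mathrm{Id}+F_V/\beta,\qquad J=G^{-1}.
$$

The map $G$ is Lipschitz and $1$-strongly monotone, so $J$ exists by Fact 1, and

$$
\langle Jx-Jx',x-x'\rangle\ge\|Jx-Jx'\|^2\ge(1+L_1/\beta)^{-2}\|x-x'\|^2.
$$

The first inequality shows that $J$ and $\mathrm{Id}-J$ are nonexpansive. The second shows that $J$ is strongly monotone.

**Volume.** Put $D_0=\exp(I(\lambda)+n\lambda/\beta)$. We claim that

$$
\mathrm{vol}(J^{-1}A)\le D_0\,\mathrm{vol}(A)\quad\text{for all Borel }A\subseteq V.\tag{4}
$$

For $c\in V^\perp$, let $G_c(z)=z+\Pi F(z+c)/\beta$. This is again a bi-Lipschitz bijection of $V$. By Fubini's theorem, for almost every $c$ the spectral bound holds at $z+c$ for almost every $z\in V$.

Compression does not increase singular values, and $\sigma_j(\mathrm{Id}+Y)\le1+\sigma_j(Y)$ for every square matrix $Y$. Also, $1+L_j/\beta\le\max\{1,L_j/\lambda\}(1+\lambda/\beta)$. For such $c$ we therefore have $|\det DG_c|\le D_0$ almost everywhere. A change of variables gives

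$$
\int_V\mathbf 1_A(G_c^{-1}x)\,dx\le D_0\,\mathrm{vol}(A).
$$

Let $c\to0$ along such values. Since $\|G_c^{-1}x-Jx\|\le L_1\|c\|/\beta$, Fatou's lemma proves (4) for open $A$. Outer regularity extends it to Borel sets.

**Choice of the center.** Let $w\sim\mathcal N(0,s^2\mathrm{Id}_V)$ and $\bar J(y)=\mathbf EJ(y+w)$. The map $\bar J$ is Lipschitz and strongly monotone, hence a homeomorphism of $V$.

Apply Fact 1 to the continuous operator $p\mapsto\beta(\bar J^{-1}p-p)$ on $\mathrm{conv}\{a_0,\dots,a_m\}\subseteq C\cap V$. We obtain a point $p$ of this set such that, with $y=\bar J^{-1}p$ and $v=\beta(y-p)$,

$$
\langle v,p-a_i\rangle\le0\quad\text{for all }i.\tag{5}
$$

Set $z=J(y+w)$. Then $\mathbf Ez=p$. Moreover, $F_V(z)=\beta(\mathrm{Id}-J)(y+w)$ has mean $v$. Nonexpansive maps do not increase variance, so

$$
\mathbf E\|z-p\|^2\le\mathbf E\|w\|^2\le s^2n,\qquad \mathbf E\|F_V(z)-v\|^2\le\beta^2s^2n.\tag{6}
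$$

Let $Z=z+w'$, where $w'\sim\mathcal N(0,s^2\mathrm{Id}_{V^\perp})$ is independent of $w$.

**The first bound.** Since $z-a_i\in V$, (3) and (5) give

$$
\ell_i(Z)=\ell_i(z)\le\langle F_V(z),z-a_i\rangle\le\langle v,z-p\rangle+\|F_V(z)-v\|\,(\|z-p\|+r).
$$

The right side does not depend on $i$, and its first term has mean zero. The first bound follows from (6) and the Cauchy–Schwarz inequality.

**The second bound.** Let $\phi$ be the density of $w$. By (4), $z$ has a density $\rho$ with $\rho(x)\le D_0\,\phi(Gx-y)$ almost everywhere. Since $Gz-y=w$,

$$
\mathrm{KL}\big(Z\|\mathcal N(p,s^2\mathrm{Id})\big)=\mathbf E\log\frac{\rho(z)}{\phi(z-p)}\le\log D_0+\frac{\mathbf E\|z-p\|^2-\mathbf E\|w\|^2}{2s^2}\le\log D_0.\qquad\blacksquare
$$

### B.2 Proof of Lemma 3.2

Define $\varphi_m$ and $P_m$ by the formulas in Algorithm 1.

**Feasibility.** Apply Fact 3 with $\nu=\mathcal N(y_0-\eta^2\xi/\tau,\eta^2\mathrm{Id})$. It bounds $P_t(\xi)$ by $-\eta^2\|\xi\|^2/(2\tau)$ plus a term of at most linear growth. The concave function $P_t$ therefore attains its maximum, which we denote by $P_t^\star$.

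The first term of $P_t$ has gradient $x_{t+1}$ at $\xi_t$, so optimality gives $x_{t+1}\in\partial h_C(\xi_t)$. That is, $x_{t+1}\in C$ and $\langle\xi_t,x_{t+1}\rangle=h_C(\xi_t)$. Fact 3 now yields

$$
P_t^\star=\mathbf E_{\nu_t}\varphi_t+\tau\,\mathrm{KL}(\nu_t\|\gamma)=\min_{\nu:\ \mathrm{mean}(\nu)\in C}\big\{\mathbf E_\nu\varphi_t+\tau\,\mathrm{KL}(\nu\|\gamma)\big\}.\tag{7}
$$

Thus $P_t^\star$ is nondecreasing in $t$, and $P_0^\star\ge\ell_0(x_1)\ge-E$.

**Progress.** Suppose that $P_t^\star\le-\tau$. Consider the log-concave distribution of $(z,\zeta)\in\mathbb R^{d+1}$ proportional to

$$
\mathbf 1\{\zeta\ge\varphi_t(z)\}\,e^{-(\zeta+\langle\xi_t,z\rangle)/\tau}\,d\gamma(z)\,d\zeta.
$$

Its mean is $(x_{t+1},\mathbf E_{\nu_t}\varphi_t+\tau)$. By (7), the last coordinate of the mean is at most $0=\ell_{t+1}(x_{t+1})$.

Fact 2 shows that the event $\zeta>\ell_{t+1}(z)$ has probability at most $1-1/e$. Integrating out $\zeta$ shows that this probability equals $\exp((P_t(\xi_t)-P_{t+1}(\xi_t))/\tau)$. Since $-\log(1-1/e)>2/5$, we get $P_{t+1}^\star\ge P_t^\star+2\tau/5$.

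If $P_m^\star\le-\tau$, this applies at every step and gives $P_m^\star\ge-E+2\tau m/5=0$, a contradiction. Hence $P_m^\star>-\tau$.

**Error of the aggregate.** Let $u$ minimize $\varphi_m$ over $C$. The returned cut has error $E'=-\varphi_m(u)$. Take $Z$ from Lemma 3.1 with $\varphi=\varphi_m$, $s=2\eta$ and $\beta=160\lambda$. Let $\nu$ be the law of $(u+Z)/2$. Its mean $(u+p)/2$ lies in $C$, and

$$
\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}\big(Z\|\mathcal N(p,s^2\mathrm{Id})\big)+\frac{\|(u+p)/2-y_0\|^2}{2\eta^2}\le I(\lambda)+\frac m{40}+\frac m{50},
$$

where we used $n\le4m$. Since $s\sqrt n\le20r$, convexity gives

$$
\mathbf E_\nu\varphi_m\le-\tfrac12E'+\tfrac12\cdot160\lambda\cdot20r\cdot21r.
$$

Insert both bounds into (7), and use $P_m^\star>-\tau$ and $2\tau=5E/m$. We obtain

$$
E'\le67200\,\lambda r^2+\frac{5E}{m}\Big(1+I(\lambda)+\frac m{40}+\frac m{50}\Big)\le\frac E8+\frac E8+\frac E8+\frac E{10}\le\frac E2.\qquad\blacksquare
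$$

### B.3 Proof of Theorem 3.3

**One round.** The set $C$ has diameter at most $r$. For $u\in C$, the choice of $x$ gives

$$
\langle F(x),x-u\rangle\le\langle F(x)-F(y_t),x-u\rangle\le L_1r^2\le2^{i_0}K\lambda r^2.
$$

Lemma 3.2 applies to the call with index $i$, using the threshold $2^i\lambda$. By induction, $\mathrm{err}_C(\ell^{(t)})\le K\lambda r^2=\epsilon/2$.

Put $b_j=\log_+(L_j/\lambda)$. Then $i_0\le1+b_1/\log2\le2\Delta(\lambda)$, and

$$
\sum_{i\ge1}I(2^i\lambda)=\sum_j\sum_{i\ge1}(b_j-i\log2)_+\le\sum_j\frac{b_j^2}{2\log2}\le\Delta(\lambda).
$$

Each round therefore makes $O(\Delta(\lambda))$ queries.

**Number of rounds.** Suppose that round $t$ does not stop. Then $\ell^{(t)}(y_{t+1})\le-\epsilon$, so $y_{t+1}\in X\setminus C$ and $\|y_{t+1}-y_t\|>r/2$. The point $y_t$ is the projection of $y_0$ onto $X_t$, which contains $y_{t+1}$. Hence

$$
\|y_{t+1}-y_0\|^2\ge\|y_t-y_0\|^2+r^2/4.
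$$

There are thus at most $1+4R^2/r^2=1+8K\lambda R^2/\epsilon$ rounds. At termination, $\max_t\ell^{(t)}>-\epsilon$ on $X$, so the aggregate has error at most $\epsilon$. $\blacksquare$

### B.4 Proof of Theorem 4.1

Let $x_0^\star$ be a solution within distance $R$ of $x_0$. For $s\ge1$, let $x_s^\star$ solve the VI of $F_s$ on $X$. We show by induction that $\|x_s-x_s^\star\|\le r_s$.

Monotonicity of $F_{s-1}$ gives $\langle F_{s-1}(x_s^\star),x_{s-1}^\star-x_s^\star\rangle\le0$. The VI for $F_s$ then implies $\langle x_s^\star-x_{s-1},x_{s-1}^\star-x_s^\star\rangle\ge0$. Consequently,

$$
\|x_s^\star-x_{s-1}\|\le\|x_{s-1}^\star-x_{s-1}\|\le r_{s-1},
$$

so $x_s^\star$ lies in the domain of stage $s$. Write the cut returned in that stage as $\ell=\sum_i\theta_i\langle F_s(z_i),\cdot-z_i\rangle$. By convexity and $\bar\mu_s$-strong monotonicity,

$$
\bar\mu_s\|x_s-x_s^\star\|^2\le\sum_i\theta_i\bar\mu_s\|z_i-x_s^\star\|^2\le-\ell(x_s^\star)\le\bar\mu_sr_s^2.
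$$

This completes the induction.

**The residual.** The operator $F_S$ is $3\mu_S$-Lipschitz. The final projected step is therefore a $2$-Lipschitz map that fixes $x_S^\star$, so $\|\hat x-x_S\|\le3r_S$. The vector $v=3\mu_S(x_S-\hat x)-F_S(x_S)$ is normal to $X$ at $\hat x$, and

$$
\|F_S(\hat x)+v\|\le6\mu_S\|\hat x-x_S\|\le18\mu_Sr_S\le9\mu_0R.
$$

Also, $\|\hat x-x_{s-1}\|\le3r_S+\sum_{i=s}^Sr_{i-1}\le3r_{s-1}$ for $1\le s\le S$. It follows that

$$
\mathrm{Res}(\hat x)\le9\mu_0R+3\sum_{s=1}^S\mu_sr_{s-1}\le21\mu_0R=\epsilon.
$$

**The cost.** We have $(L_j+\bar\mu_s)/(\lambda+\bar\mu_s)\le\max\{1,L_j/\lambda\}$. By Theorem 3.3, stage $s$ makes $O(\Delta(\lambda)(1+\lambda/\mu_s))$ queries. Summing over the $S=O(\log(2+L_1R/\epsilon))$ stages proves the bound. $\blacksquare$

### B.5 Proof of Lemma 5.1

**Monotonicity.** Take $g,g'\in\mathcal S$. A dot denotes the difference between a quantity's values at $g$ and at $g'$. Fix $k$ and omit it from the superscripts. Since $g_i=v_i+w_i/k$,

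$$
\sum_i\dot g_i\Big(\dot w_i-\sum_{l<i}\dot v_l\Big)=\sum_i(\dot g_i\dot w_i-\dot v_i\dot T_i)=\frac{\|\dot w\|^2}{k}+\sum_i\dot v_i(\dot w_i-\dot T_i).
$$

At both points, $v_i\ge0$, $w_i-T_i\le0$ and $v_i(w_i-T_i)=0$. Every term of the last sum is therefore nonnegative.

The linear part of $B^k$ contributes $\frac12\|\dot g\|^2+\frac32(\sum_i\dot g_i)^2$ to $\langle\dot B^k,\dot g\rangle$. Thus $B$ is Lipschitz and strongly monotone, and $H$ is well defined by Fact 1.

Now let $g=H(x)$ and $g'=H(x')$. Adding their two defining inequalities gives

$$
\langle x-x',\dot g\rangle\ge\langle\dot B,\dot g\rangle\ge\frac12\|\dot g\|^2+\frac1q\sum_k\frac{\|\dot w^k\|^2}{k}.\tag{8}
$$

Hence $H$ is monotone and $2$-Lipschitz.

**Part 1.** Let $g=H(x)$ and $Y=DH(x)$. For a scale $k$, let $A_k=\{i:kg_i\ge T_i\}$. For $i\in A_k$ we have $T_{i-1}\ge(1+1/k)T_i\ge2^{1/k}T_i$. Since $T_i$ is nonincreasing in $i$ and $T_0/T_M\le M+1$, it follows that $|A_k|\le kq$.

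For $i\notin A_k$, the identity $w_i^k=kg_i$ holds in a neighborhood of $g$. Take $x'=x+th$ in (8), divide by $t^2$, and let $t\to0$. This gives

$$
\langle h,Yh\rangle\ge\frac kq\sum_{i\notin A_k}(Yh)_i^2\quad\text{for all }h.\tag{9}
$$

Suppose that $j>kq$ and $\sigma_j(Y)>0$. The span of the top $j$ right singular vectors contains some $h\ne0$ such that $Yh$ vanishes on $A_k$. By (9), $\|h\|\ge(k/q)\|Yh\|\ge(k/q)\sigma_j(Y)\|h\|$. Hence $\sigma_j(Y)\le q/k$.

If $q<j\le M$, let $k$ be the largest power of two with $kq<j$. This is one of the scales, and $k\ge j/(2q)$, so $\sigma_j(Y)\le2q^2/j$. If $j\le q$, then $\sigma_j(Y)\le2\le2q^2/j$.

**Part 2.** The optimality conditions for $g=H(x)$ provide a multiplier $\pi\ge0$, which vanishes unless $\sum_ig_i=1$, such that

$$
B_i(g)+\pi\ge x_i\quad\text{for all }i,\qquad\text{with equality if }g_i>0.\tag{10}
$$

Assume that $|x_i|\le\delta$ for all $i\ge t$. Suppose that the last nonzero coordinate of $g$ has index $m>t$. By (10),

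$$
B_m(g)-B_{m-1}(g)\le x_m-x_{m-1}\le2\delta.
$$

On the other hand, $w_{m-1}^k\le T_{m-1}=\delta+g_m$ and $v_{m-1}^k\le g_{m-1}$. For every $k$, this gives

$$
B_m^k(g)-B_{m-1}^k(g)=w_m^k-w_{m-1}^k-v_{m-1}^k+2g_m+g_{m-1}+3\delta\ge g_m+2\delta>2\delta,
$$

a contradiction.

So $g$ lies in the face of $\mathcal S$ supported on the first $t$ coordinates, and it solves the VI restricted to that face. The restricted VI has a unique solution, which depends only on $x_1,\dots,x_t$. We take this solution as $H^{(t)}$. $\blacksquare$

### B.6 Proof of Theorem 5.2

Put $s=R/(14\sqrt M)$ and $a=\Lambda/(2q^2)$. For a matrix $U\in\mathbb R^{d\times M}$ with orthonormal columns $U_1,\dots,U_M$, define

$$
F_U(x)=as\,UH(U^\top x/s).
$$

Its Jacobian has rank at most $M$. By Lemma 5.1, its $j$-th singular value is at most $\Lambda/j\le L_j$ for $j\le M$. Thus $F_U\in\mathcal M(\mathbf L)$.

Define $F_U^{(t)}$ in the same way from $H^{(t)}$. It depends only on $U_1,\dots,U_t$. In the *truncated run*, the $t$-th query $x^t$ is answered using $F_U^{(t)}$, and the output is denoted by $x^M$. For a fixed random seed, $x^t$ is a function of $U_1,\dots,U_{t-1}$. Suppose that

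$$
|\langle U_i,x^t\rangle|\le s\delta/2\quad\text{for all }1\le t\le i\le M.\tag{11}
$$

By Lemma 5.1, $F_U=F_U^{(t)}$ in a neighborhood of $x^t$. By induction on $t$, the truncated run then coincides with the run on $F_U$, including any Jacobians returned.

**Part (a).** Let $d=M+2000M^5$ and $X=\mathbb B(0,R/2)$, and draw $U$ uniformly. Given $U_1,\dots,U_{t-1}$, each $U_i$ with $i\ge t$ is a uniform unit vector in their orthogonal complement. Hence

$$
\mathbf E\langle U_i,x^t\rangle^2\le\frac{R^2}{4(d-M)}.
$$

By Markov's inequality and a union bound, (11) fails with probability at most $196M^5/(d-M)<1/10$. So there is a fixed $U$ for which (11) holds with probability at least $9/10$ over the seed.

Let $z=B(e_M)$, so that $H(z)=e_M$. Its coordinates are $z_i=3i\delta-7$ for $i<M$ and $z_M=\delta-2$. Thus $\|z\|\le7\sqrt M$, and $u=sUz$ lies in $X$. Under (11),

$$
\mathrm{Gap}(x^M)\ge\langle F_U(u),x^M-u\rangle=as\big(\langle U_M,x^M\rangle-sz_M\big)\ge as^2\Big(2-\frac{3\delta}2\Big)\ge as^2=\frac{\Lambda R^2}{392q^2M}.
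$$

**Part (b).** Let $d=2M$. In the truncated run, choose the unit vector $U_t$ orthogonal to $x^1,\dots,x^t$ and to $U_1,\dots,U_{t-1}$. All inner products in (11) then vanish.

Let $g=H(U^\top x^M/s)$. We have $B_M(g)\le\delta+3+3-7<0$, so (10) at $i=M$ forces $\pi>0$. Hence $\sum_ig_i=1$, and

$$
\|F_U(x^M)\|\ge\frac{as}{\sqrt M}=\frac{\Lambda R}{28q^2M}.
$$

Finally, $sUB(0)$ is a zero of $F_U$ of norm at most $R/2$. $\blacksquare$

### B.7 Proof of Corollary 5.3

For the upper bounds, let $j$ attain the minimum in (2), and put $\lambda=\max\{L_j,1/\kappa\}$. Then

$$
\Delta(\lambda)\le1+(j-1)\log_+^2(\kappa L_1)\le j\omega^2,\qquad \lambda\kappa=\max\{1,\kappa L_j\}.
$$

The upper bounds follow from Theorems 3.3 and 4.1.

For the lower bounds, suppose that $N$ queries suffice for either criterion. Theorem 5.2(a) gives $\kappa\Lambda\le392q^2M$. Evaluating (2) at an index $j\le M$ that attains $\Lambda$, we get

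$$
Q(\kappa)\le\max\{M,\kappa\Lambda\}\le392q^2M.
$$

If $M\ge Q(\kappa)$, then $N\ge Q(\kappa)/2$. Otherwise $M<Q(\kappa)\le\max\{1,\kappa L_1\}$, so $q=O(\omega)$. In both cases $N=\Omega(Q(\kappa)/\omega^2)$. $\blacksquare$
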